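\documentclass[conference]{IEEEtran}
\usepackage[tbtags]{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Proof of the Projection Theorem for a Family of Relative Entropies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $\alpha$-relative entropies, $\alpha>0$ and $\alpha\neq1$, compare probability measures with densities in $L^{\alpha}(\mu)$. Kumar and Sundaresan proved that the $\alpha$-relative entropy with respect to a fixed measure attains its infimum on every convex, $L^{\alpha}(\mu)$-closed set of densities on which it is not identically infinite. Their proof uses a parallelogram inequality and a generalized Pinsker inequality when $\alpha<1$, and weak compactness when $\alpha>1$. This paper replaces both arguments by one short proof, under the same hypotheses. It needs an elementary inequality in one real variable, H\"older's inequality, Fatou's lemma, and completeness. It also shows that the projection is unique and is the limit of every minimizing sequence. A short proof of the Pythagorean property is included.
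\end{abstract}

\section{Introduction}
\label{sec:introduction}

Minimization of relative entropy over a convex set of probability measures underlies the maximum entropy principle and much of large deviations theory. Csisz\'ar \cite[Th.~2.1]{Csi75} showed that a finite infimum is attained if the set is closed in total variation. As in Hilbert space, a parallelogram identity forces every minimizing sequence to be Cauchy.

When a code is judged by an exponential moment of its length, R\'enyi entropy takes the place of Shannon entropy (Campbell \cite{Cam65}). The cost of designing the code for the wrong source is then the $\alpha$-relative entropy $I_{\alpha}$; see Blumer and McEliece \cite{BluMcE88} and Sundaresan \cite{Sun07}. A minimizer of $I_{\alpha}(\cdot,R)$ over a set is called an $I_{\alpha}$-projection of $R$. For finite alphabets, its existence on closed convex sets and its Pythagorean property were established in \cite{Sun07}.

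Kumar and Sundaresan \cite{KumSun11} extended these results to measures with densities in $L^{\alpha}(\mu)$, where $\mu$ is $\sigma$-finite. Their main theorem \cite[Th.~4]{KumSun11} says that a finite infimum is attained if the set of densities is convex and closed in $L^{\alpha}(\mu)$. The proof consists of two separate arguments. For $\alpha<1$, they derive a parallelogram inequality for an $f$-divergence between tilted measures. A generalization of Pinsker's inequality then gives convergence of the tilts in $L^1(\mu)$, and generalized dominated convergence carries this back to $L^{\alpha}(\mu)$. For $\alpha>1$, they construct an auxiliary set, prove that it is closed and convex, and use reflexivity to conclude that it is weakly compact.

The journal version \cite[Th.~8]{KumSun15} keeps this division, and explains that the classical method is unavailable for $\alpha>1$ because the parallelogram inequality points the wrong way \cite[Remark~7]{KumSun15}. The same division occurs in Kumar and Sason's projection theorem for R\'enyi divergence \cite[Th.~1]{KumSas16}, which Karthik and Sundaresan \cite{KarSun17} related to the present one by tilting. These are the only proofs for general alphabets that we know of.

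The purpose of this paper is to show that the classical method works for all $\alpha>0$, $\alpha\neq1$, at once. Normalize a minimizing sequence in $L^{\alpha}(\mu)$. Convexity of the set forces the norms of the midpoints to tend to $1$, and a scalar inequality, the same on both sides of $\alpha=1$, then shows that the sequence is Cauchy. Tilted measures, the parallelogram and Pinsker inequalities, and the weak topology are not needed.

The ingredients have precedents. Averaging normalized densities, and rescaling their limit at the end, are ideas from \cite{KumSun11}. For $\alpha>1$, our midpoint estimate is a form of Clarkson's uniform convexity \cite{Cla36} for nonnegative functions, and the use of uniform convexity in extremal problems is classical; see McShane \cite{McS50}. We prove the estimate by separating small and large relative differences, a device familiar from elementary proofs of Clarkson's theorem such as Hanche-Olsen's \cite[Lemma~1]{Han06}. Isaev \cite{Isa26} also obtains uniform convexity by integrating a single pointwise inequality. Our contribution is to observe that, for nonnegative functions, this device works unchanged when $\alpha<1$, and that it replaces both halves of the earlier proof.

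Section~\ref{sec:projection} contains the definitions and the complete proof of the projection theorem. Section~\ref{sec:pythagorean} treats the Pythagorean property, which that proof does not use. Section~\ref{sec:summary} is a summary.

\section{$I_{\alpha}$-projection}
\label{sec:projection}

Fix $\alpha\in(0,\infty)$ with $\alpha\neq1$, and put $\rho=1/\alpha-1$. Thus $\rho>0$ exactly when $\alpha<1$. Fix also a $\sigma$-finite measure $\mu$ on a measurable space $(\mathbb{X},\mathcal{X})$, and write
\[
  \|h\|:=\Big(\int|h|^{\alpha}\,d\mu\Big)^{1/\alpha}.
\]
The space $L^{\alpha}(\mu)$ is complete in the metric $\|g-h\|^{\min\{1,\alpha\}}$, and every convergent sequence in it has a subsequence that converges a.e.\ to the same limit. As in \cite{KumSun11}, all probability measures $P,Q,R,\ldots$ under discussion are assumed to have $\mu$-densities $p,q,r,\ldots$ in $L^{\alpha}(\mu)$.

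For nonnegative $h\in L^{\alpha}(\mu)$, let
\[
  F_r(h):=\int h\,\Big(\frac{r}{\|r\|}\Big)^{\alpha-1}d\mu\ \in[0,\infty],
\]
where $0^{\alpha-1}=\infty$ if $\alpha<1$, and $0\cdot\infty=0$. The $\alpha$-relative entropy is
\begin{equation}
  \label{eqn:def}
  I_{\alpha}(P,R):=\frac1\rho\log\frac{F_r(p)}{\|p\|}.
\end{equation}
This is the definition of \cite{KumSun11} with the tilts written out; see \cite[eq.~(5)]{KumSun15}. We begin with its standard properties.

\begin{lemma}
\label{lem:basic}
Let $r$ be a probability density in $L^{\alpha}(\mu)$.

1) $F_r$ is additive and positively homogeneous, and $F_r(r)=\|r\|$.

2) $F_r(h)\le\|h\|$ if $\alpha>1$, and $F_r(h)\ge\|h\|$ if $\alpha<1$. In particular, $I_{\alpha}\ge0$. $\hfill\IEEEQEDopen$
\end{lemma}

\begin{IEEEproof}
Statement 1) is immediate. The weight $w=(r/\|r\|)^{\alpha-1}$ satisfies $\int w^{\alpha/(\alpha-1)}d\mu=1$, so 2) is H\"older's inequality when $\alpha>1$. When $\alpha<1$ we may assume $F_r(h)<\infty$, so that $h=0$ a.e.\ on $\{r=0\}$. H\"older's inequality with exponents $1/\alpha$ and $1/(1-\alpha)$ then gives $\|h\|^{\alpha}=\int_{\{r>0\}}(hw)^{\alpha}w^{-\alpha}d\mu\le F_r(h)^{\alpha}$.
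\end{IEEEproof}

The next lemma says that two nonnegative unit vectors are close if their midpoint is nearly a unit vector. Put
\[
  \psi(t):=\frac{(1+t)^{\alpha}+(1-t)^{\alpha}}{2}-1,\qquad 0\le t\le1.
\]

\begin{lemma}
\label{lem:midpoint}
Let $u,v\ge0$ with $\|u\|=\|v\|=1$, and let $h=(u+v)/2$. Then $\rho^{-1}\log\|h\|\ge0$, and for $0<\epsilon<1$,
\begin{equation}
  \label{eqn:midpoint}
  \Big\|\frac{u-v}{2}\Big\|^{\alpha}
  \le\epsilon^{\alpha}\|h\|^{\alpha}+\frac{1-\|h\|^{\alpha}}{\psi(\epsilon)}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
We have $\psi(0)=0$, and on $(0,1)$ the derivative $\psi'(t)=\frac{\alpha}{2}[(1+t)^{\alpha-1}-(1-t)^{\alpha-1}]$ is nonzero with the sign of $-\rho$. Hence $\psi(t)/\psi(\epsilon)$ is nonnegative, and is at least $1$ for $t\ge\epsilon$. Therefore
\begin{equation}
  \label{eqn:scalar}
  t^{\alpha}\le\epsilon^{\alpha}+\frac{\psi(t)}{\psi(\epsilon)},\qquad 0\le t\le1.
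\end{equation}
Take $t=|u-v|/(u+v)$, with $t=0$ where $h=0$. At each point, $u$ and $v$ are $h(1+t)$ and $h(1-t)$ in some order, so
\[
  \int h^{\alpha}\psi(t)\,d\mu
  =\int\Big(\frac{u^{\alpha}+v^{\alpha}}{2}-h^{\alpha}\Big)d\mu
  =1-\|h\|^{\alpha}.
\]
Since $\rho\psi\le0$, the first assertion follows. Multiplying (\ref{eqn:scalar}) by $h^{\alpha}$ and integrating gives (\ref{eqn:midpoint}).
\end{IEEEproof}

For a set $E$ of probability measures, let $\mathcal{E}\subset L^{\alpha}(\mu)$ denote the set of their densities.

\begin{definition}
Suppose that $d:=\inf_{P\in E}I_{\alpha}(P,R)$ is finite. An $I_{\alpha}$-projection of $R$ on $E$ is a $Q\in E$ with $I_{\alpha}(Q,R)=d$. A minimizing sequence is a sequence $P_n\in E$ for which the numbers $I_{\alpha}(P_n,R)$ are finite and tend to $d$. $\hfill\IEEEQEDopen$
\end{definition}

The following is the main theorem of \cite{KumSun11}.

\begin{thm}
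\label{thm:main}
Let $\alpha>0$, $\alpha\neq1$. If $\mathcal{E}$ is convex and closed in $L^{\alpha}(\mu)$, and some $P\in E$ has $I_{\alpha}(P,R)<\infty$, then an $I_{\alpha}$-projection of $R$ on $E$ exists. $\hfill\IEEEQEDopen$
\end{thm}

\begin{remark}
The number $\|h\|$ of Lemma~\ref{lem:midpoint} already appears as a factor in the proof of the parallelogram inequality \cite[Lemma~2]{KumSun11}. There it is compared with $1$ and discarded, which is why that inequality changes direction at $\alpha=1$. The proof below uses this factor alone. It does not matter from which side it approaches $1$.
\end{remark}

\begin{IEEEproof}
Take a minimizing sequence $(P_n)$ and put $u_n=p_n/\|p_n\|$. Since $0\le d<\infty$, we have $F_r(u_n)\to e^{\rho d}\in(0,\infty)$.

(a) \emph{The sequence $(u_n)$ converges.} By convexity, $h_{m,n}=(u_m+u_n)/2$ is a positive multiple of a member of $\mathcal{E}$. The ratio in (\ref{eqn:def}) is unchanged by scaling $p$, so $\rho^{-1}\log(F_r(h_{m,n})/\|h_{m,n}\|)\ge d$. Together with Lemma~\ref{lem:midpoint}, this gives
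\[
  0\le\frac1\rho\log\|h_{m,n}\|
  \le\frac1\rho\log\frac{F_r(u_m)+F_r(u_n)}{2}-d.
\]
The right side tends to $0$ as $m,n\to\infty$, so $\|h_{m,n}\|\to1$. By (\ref{eqn:midpoint}), $\limsup_{m,n\to\infty}\|u_m-u_n\|\le2\epsilon$ for every $\epsilon\in(0,1)$. Thus $(u_n)$ is Cauchy, and converges in $L^{\alpha}(\mu)$ to some $u\ge0$ with $\|u\|=1$.

(b) \emph{A multiple of $u$ lies in $\mathcal{E}$.} Pass to a subsequence with $u_n\to u$ a.e. By Fatou's lemma,
\[
  0<\int u\,d\mu\le\liminf_{n\to\infty}\int u_n\,d\mu
  =\liminf_{n\to\infty}\frac1{\|p_n\|}.
\]
So $\|p_n\|$ tends to a finite limit $c$ along a further subsequence, and then $p_n=\|p_n\|u_n\to cu$ in $L^{\alpha}(\mu)$. As $\mathcal{E}$ is closed, $cu$ is the density of some $Q\in E$. In particular $c>0$, and $I_{\alpha}(Q,R)=\rho^{-1}\log F_r(u)$.

(c) \emph{$Q$ attains the infimum.} If $\rho>0$, Fatou's lemma gives $F_r(u)\le e^{\rho d}$. If $\rho<0$, Lemma~\ref{lem:basic} gives $|F_r(u_n)-F_r(u)|\le\|u_n-u\|\to0$, so $F_r(u)=e^{\rho d}$. Either way, $I_{\alpha}(Q,R)\le d$.
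\end{IEEEproof}

The same argument gives convergence of minimizing sequences, as well as the uniqueness statement of \cite[Th.~7]{KumSun11}.

\begin{proposition}
\label{prop:unique}
Let $\mathcal{E}$ be convex and $d<\infty$. Then $R$ has at most one $I_{\alpha}$-projection on $E$. If $\mathcal{E}$ is also closed in $L^{\alpha}(\mu)$, the densities of every minimizing sequence converge in $L^{\alpha}(\mu)$ to the density of the projection. $\hfill\IEEEQEDopen$
\end{proposition}

\begin{IEEEproof}
Step (a) does not use closedness. Applied to a sequence that alternates between two projections, it shows that their densities are proportional, and hence equal. If $\mathcal{E}$ is closed, steps (a)--(c) show that every subsequence of a minimizing sequence has a further subsequence converging to the unique projection. So the whole sequence converges to it.
\end{IEEEproof}

\section{Pythagorean property}
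\label{sec:pythagorean}

The functional $F_r$ also gives a short route to \cite[Th.~6]{KumSun11}. Write $[P,Q]$ for the segment $\{\lambda P+(1-\lambda)Q:0\le\lambda\le1\}$.

\begin{thm}
\label{thm:pythagorean}
Let $\alpha>0$, $\alpha\neq1$. Let $P,Q,R,S$ have densities in $L^{\alpha}(\mu)$, and suppose that $I_{\alpha}(Q,R)<\infty$.

1) $Q$ minimizes $I_{\alpha}(\cdot,R)$ on $[P,Q]$ if and only if
\begin{equation}
  \label{eqn:pythagoras}
  I_{\alpha}(P,R)\ge I_{\alpha}(P,Q)+I_{\alpha}(Q,R).
\end{equation}

2) Suppose that $Q=\lambda P+(1-\lambda)S$ with $0<\lambda<1$. Then $Q$ minimizes $I_{\alpha}(\cdot,R)$ on $[P,S]$ if and only if (\ref{eqn:pythagoras}) holds with equality both for $P$ and for $S$ in place of $P$. In that case all the terms are finite. $\hfill\IEEEQEDopen$
\end{thm}

The proof is in the Appendix. It follows \cite{Sun07} and \cite{KumSun11} in rewriting (\ref{eqn:pythagoras}) as an inequality that is linear in $p$. The only change is in the derivative computation, which reduces to monotone convergence if one moves along the ray $q+sp$. The remaining statements of \cite[Th.~7]{KumSun11} follow in the usual way.

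\begin{thm}
Let $E$ be convex, and let $Q\in E$ satisfy $I_{\alpha}(Q,R)<\infty$.

1) $Q$ is the $I_{\alpha}$-projection of $R$ on $E$ exactly when (\ref{eqn:pythagoras}) holds for all $P\in E$.

2) Suppose that $Q$ is this projection and is an algebraic inner point of $E$; that is, for each $P\in E$ there are $S\in E$ and $\lambda\in(0,1)$ with $Q=\lambda P+(1-\lambda)S$. Then (\ref{eqn:pythagoras}) is an equality of finite numbers for all $P\in E$.

3) If (\ref{eqn:pythagoras}) is an equality for all $P\in E$, then an $I_{\alpha}$-projection of $R$ on a convex set $E_1\subset E$ is also the $I_{\alpha}$-projection of $Q$ on $E_1$. $\hfill\IEEEQEDopen$
\end{thm}

\begin{IEEEproof}
For 1) and 2), apply the two parts of Theorem~\ref{thm:pythagorean} to segments in $E$. In 3), the functions $I_{\alpha}(\cdot,R)$ and $I_{\alpha}(\cdot,Q)$ differ by a finite constant on $E_1$, and so have the same minimizers there.
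\end{IEEEproof}

\section{Summary}
\label{sec:summary}

For every $\alpha>0$ with $\alpha\neq1$, the scalar inequality (\ref{eqn:scalar}) makes normalized minimizing sequences Cauchy in $L^{\alpha}(\mu)$, provided that the set of densities is convex and the infimum of $I_{\alpha}$ is finite. Closedness in $L^{\alpha}(\mu)$ is needed only to place a multiple of the limit in the set. This proves the theorem of Kumar and Sundaresan under its original hypotheses, together with uniqueness and convergence of minimizing sequences. In this proof the two ranges of $\alpha$ are distinguished only in H\"older's inequality and in the last passage to the limit.

\appendices

\section{Proof of Theorem \ref{thm:pythagorean}}

For $a,b\in[0,\infty]$, let $a\succeq b$ mean $a\ge b$ if $\alpha<1$, and $a\le b$ if $\alpha>1$. Put $\kappa=e^{\rho I_{\alpha}(Q,R)}\in(0,\infty)$, so that
\begin{equation}
  \label{eqn:atq}
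  F_r(q)=\kappa\|q\|=\kappa F_q(q).
\end{equation}
By (\ref{eqn:def}), inequality (\ref{eqn:pythagoras}) is equivalent to
\begin{equation}
  \label{eqn:linear}
  F_r(p)\succeq\kappa F_q(p),
\end{equation}
and the cases of equality correspond.

1) Suppose that $Q$ is a minimizer on $[P,Q]$. For $s>0$, the function $q+sp$ is a positive multiple of a density on this segment, so $F_r(q+sp)\succeq\kappa\|q+sp\|$. Subtracting (\ref{eqn:atq}) and dividing by $s$ gives
\begin{equation}
  \label{eqn:quotient}
  F_r(p)\succeq\kappa\,\frac{\|q+sp\|-\|q\|}{s}.
\end{equation}
The functions $((q+sp)^{\alpha}-q^{\alpha})/s$ are nonnegative and integrable. As $s\downarrow0$ they converge monotonically to $\alpha pq^{\alpha-1}$, by the concavity or convexity of $x\mapsto x^{\alpha}$. Hence
\[
  \frac{\|q+sp\|^{\alpha}-\|q\|^{\alpha}}{s}
  \to\alpha\int pq^{\alpha-1}d\mu\ \in[0,\infty].
\]
By the mean value theorem, the numerator equals $\alpha\xi_s^{\alpha-1}(\|q+sp\|-\|q\|)$ for some $\xi_s$ between $\|q\|$ and $\|q+sp\|$. Dominated convergence gives $\xi_s\to\|q\|>0$. The quotient in (\ref{eqn:quotient}) therefore tends to $\|q\|^{1-\alpha}\int pq^{\alpha-1}d\mu=F_q(p)$, and (\ref{eqn:linear}) follows.

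Conversely, assume (\ref{eqn:linear}), and let $p_{\lambda}=\lambda p+(1-\lambda)q$ with $0\le\lambda\le1$. From (\ref{eqn:atq}), (\ref{eqn:linear}) and Lemma~\ref{lem:basic},
\[
  F_r(p_{\lambda})\succeq\kappa F_q(p_{\lambda})\succeq\kappa\|p_{\lambda}\|.
\]
This says that $I_{\alpha}(P_{\lambda},R)\ge I_{\alpha}(Q,R)$.

2) The segment $[P,S]$ is the union of $[P,Q]$ and $[S,Q]$. By 1), $Q$ is a minimizer on it exactly when (\ref{eqn:linear}) holds for the densities of both $P$ and $S$. Adding these two inequalities with weights $\lambda$ and $1-\lambda$ gives $F_r(q)$ on the left and $\kappa F_q(q)$ on the right. By (\ref{eqn:atq}) these are equal and finite, so both inequalities must be equalities of finite numbers. Finally, $q\ge\lambda p$ implies $F_q(p)>0$. Thus $I_{\alpha}(P,Q)$ and $I_{\alpha}(P,R)$ are finite, and the same holds for $S$. $\hfill\IEEEQEDclosed$

\end{document}
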